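\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\League}{\textsf{League}}

\title{This House Classifies the Sports\\ That Are as Hard as Debating\\[1ex]
\large League elimination with finite rulebooks\\ and a fixed number of match days}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sports elimination problem asks whether a given team can still finish first in its league. Neumann and Wiese proved it \NP-hard for British Parliamentary debating with at most two remaining matches per team, a case that is easy for soccer. We determine its complexity for every fixed finite collection of match formats and every fixed bound $d$ on the number of remaining matches per team. A format may have any number of teams and any finite set of integer outcomes.

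For $d=2$ the problem reduces to 2-SAT, reduces to matroid intersection, or is \NP-complete, according to a decidable criterion. For $d\ge3$ it is polynomial time solvable if the minimal outcomes of each format are the integer bases of a polymatroid, up to translations and one common scaling, and it is \NP-complete otherwise. In all hard cases, $d$ match days on which every team plays suffice for hardness.

We also consider Swiss-style debating tournaments with $n$ teams, integer scores and $k$ remaining rounds. We compute the best attainable rank of a team that wins all tie-breaks with $O(n)+2^{O(k)}$ arithmetic operations.
\end{abstract}

\section{Introduction}

Near the end of a season, the supporters of a struggling team turn to arithmetic. They take the table and the list of fixtures and look for results that would leave nobody ahead of their team $t_1$. How much work this is depends on the sport.

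A soccer match awards $(3,0)$, $(1,1)$ or $(0,3)$ points. The question can then be answered in polynomial time if each team has at most two matches left, and it is \NP-hard with three~\cite{BGHS,KP01}. In a British Parliamentary debate, four teams are ranked and receive $3$, $2$, $1$ and $0$ points. Neumann and Wiese~\cite{NW} showed that here two remaining matches already give \NP-hardness, as they do for three teams receiving $2$, $1$ and $0$ points. In this sense debating is the harder sport.

It is tempting to blame the number of teams in a match. Consider, however, a game for three teams in which either one team wins three points, or two teams draw and get one point each. We will see that this game behaves like soccer. If the two drawing teams get two points each instead, it behaves like debating. So which property of the rules decides the matter? And is there a sport that becomes hard only with four remaining matches, or with forty?

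\subsection{Our contribution}

We describe a match format by a finite set of integer vectors, one for each possible distribution of points. This allows for draws, bonus points and home advantage, and a league may use finitely many different formats. For every such rulebook and every fixed bound $d$ on the remaining matches per team, Theorem~\ref{thm:main} shows that the elimination problem is polynomial time solvable or \NP-complete, and says which. The hardness theorems of~\cite{NW} are two instances of it.

For $d=2$ there are two tractable families. In the first, each format is determined by its restrictions to pairs of teams. Soccer belongs to this family. In the second, the formats become polymatroids when scores are replaced by their ranks among the possible scores, and the teams connect these polymatroids in a compatible way. Every other rulebook is as hard as debating. For a single symmetric format the criterion can be read off the score sheet (Theorem~\ref{thm:sym}).

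For $d\ge3$ only polymatroids with one common unit of score remain tractable, unless $\mathsf P=\NP$. Hence every rulebook is hard from two matches on, hard from three matches on, or easy for every fixed number of matches.

The main difficulty is the case $d=2$ with arbitrary scores. A team can then only pass information from one match to one other, and the two matches may work on unrelated scales. We show that the absence of one small gadget forces every format to have an exchange property (Lemmas~\ref{lem:squares}--\ref{lem:exchange}).

We also improve the algorithms of~\cite{NW} for debating tournaments, where the pairings follow the current ranking. With $n$ teams and $k$ rounds left, those algorithms decide whether $t_1$ can reach rank $b$ in time $n\cdot2^{(2b)^{O(k)}}$ and $n^{O(k^4)}$, respectively. For integer scores and the same tie-breaking in favor of $t_1$, we need $O(n)+2^{O(k)}$ arithmetic operations, whatever $b$ is (Theorem~\ref{thm:swiss}).

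\subsection{Other related work}

Schwartz~\cite{Schwartz} solved the elimination problem for baseball by network flows. The closest earlier classification is that of Kern and Paulusma~\cite{KP04}, who treat arbitrary outcome sets for two teams. After normalization, their tractable rules are those that split a fixed number of points in all possible ways. Our criterion for $d\ge3$ specializes to theirs. Cechl\'arov\'a, Potpinkov\'a and Schlotter~\cite{CPS} refine the two-team results according to the structure of the remaining fixtures. With two teams per match the case $d=2$ is always easy, since the fixtures form paths and cycles. We know of no earlier classification for larger matches. The dichotomy for possible winners under pure scoring rules~\cite{BD,BR} concerns a different model, with partial votes over all candidates.

For $d=2$ our problem is a constraint satisfaction problem in which each variable occurs twice. Over the Boolean domain with constants, Feder~\cite{Feder} showed that a relation that is not a delta-matroid removes the effect of this restriction; see~\cite{FF,KKR} for algorithms and further classifications. Our fork gadget is a monotone version of his idea. The layout of our reduction, with variable gadgets, clause gadgets and connections between them, follows~\cite{NW}. Tractability through binary projections is a classical theme~\cite{JCC}, and the expansion of a polymatroid into a matroid goes back to Helgason~\cite{Helgason}. For tournaments we compare a rounded averaging process with a linear one, as in work on load balancing~\cite{RSW} and deterministic random walks~\cite{CS}.

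\section{Leagues}

We begin with the model. A \emph{format} with $r$ \emph{seats} is a finite nonempty set $S\subset\Z^r$ of \emph{outcomes}. A match of this format has a different team in each seat, and the outcome $x$ gives $x_i$ points to the team in seat $i$. A \emph{rulebook} $\Gamma$ is a finite set of formats.

\begin{definition}
An instance of $\League(\Gamma,d)$ consists of teams $t_1,\dots,t_n$, their current integer scores, and a list of matches with formats in $\Gamma$, at most $d$ per team. It is a yes-instance if the outcomes can be chosen so that no final score exceeds that of $t_1$.
\end{definition}

Both $\Gamma$ and $d$ are fixed. The problem is in \NP. We can enumerate the outcomes of the at most $d$ matches of $t_1$. After that, each other team has a \emph{budget}, the number of points it may still receive, and the task is to respect all budgets. For $d=1$ this is done match by match, so we assume $d\ge2$.

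Vectors are compared componentwise, and $e_i$ denotes a unit vector. For respecting budgets, only the set $S^{\min}$ of minimal outcomes matters. Put
\[
U_S=\{z\in\Z^r : z\ge x\text{ for some }x\in S\}.
\]
The \emph{values} $v_i(0)<\dots<v_i(m_i)$ of seat $i$ are the $i$-th entries of the vectors in $S^{\min}$. We call $h$ the \emph{level} of $v_i(h)$, and the differences $v_i(h+1)-v_i(h)$ are the \emph{gaps}. For a vector $p$ of levels let $v(p)=(v_1(p_1),\dots,v_r(p_r))$, and put $B_S=\{p: v(p)\in S^{\min}\}$.

\begin{definition}
A format $S$ is \emph{pairwise} if $U_S$ contains every $z\in\Z^r$ such that, for each set of at most two seats, some outcome is at most $z$ on these seats.

It has the \emph{exchange property} if for all $p,q\in B_S$ and every $i$ with $p_i>q_i$ there is a $j$ with $p_j<q_j$ and $p-e_i+e_j\in B_S$.
\end{definition}

The exchange property says that $B_S$ is the set of integer bases of a polymatroid, also called an M-convex set~\cite{Murota}.

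One more notion is needed for $d=2$. For each $S\in\Gamma$, write $S^{\min}$ as a Cartesian product over a partition of the seats into as many parts as possible. The resulting \emph{factors} are formats whose seats have the same values as in $S$, and they inherit the exchange property if $S$ has it. A factor with two seats is a \emph{duel}. A factor with at least three seats is \emph{wide}, and so are its seats.

Two wide seats can be connected by a single team or by a chain of duels. Formally, take wide seats $\sigma,\tau$ of $\Gamma$, a number $\ell\ge0$, duels $D_1,\dots,D_\ell$ of $\Gamma$ in either orientation, and integers $w_0,\dots,w_\ell$. Repetitions and $\sigma=\tau$ are allowed. These data define a \emph{link} $L$, the set of level pairs $(h,q)$ for which there are $(x_a,y_a)\in D_a$, $1\le a\le\ell$, with
\[
y_a+x_{a+1}\le w_a\quad(0\le a\le\ell),
\qquad\text{where } y_0=v_\sigma(h),\ x_{\ell+1}=v_\tau(q).
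\]
A link is closed downwards, and its transpose is also a link. We call $L$ \emph{smooth} if
\[
(h+2,q)\in L\ \text{ and }\ (h,q+1)\in L\quad\Longrightarrow\quad(h+1,q+1)\in L .
\]

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a rulebook. The problem $\League(\Gamma,2)$ is polynomial time solvable if
\begin{itemize}
\item[(a)] every format in $\Gamma$ is pairwise, or
\item[(b)] every format in $\Gamma$ has the exchange property and every link is smooth.
\end{itemize}
For fixed $d\ge3$, the problem $\League(\Gamma,d)$ is polynomial time solvable if
\begin{itemize}
\item[(c)] every format in $\Gamma$ has the exchange property and all gaps of all seats in $\Gamma$ are equal.
\end{itemize}
In all other cases with $d\ge2$ the problem is \NP-complete. This holds even if the matches are scheduled on $d$ days, each team plays exactly once per day, and no two teams meet twice.
\end{theorem}

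The three conditions are decidable. For (a), membership in $U_S$ depends only on comparisons with finitely many values. For (b), each link is a composition of duels and of relations $y+x\le w$ between the value sets of two seats. There are finitely many relations between these finite sets, so all links can be listed by closing under composition.

We first give the algorithms. Then we show that two gadgets suffice for hardness, and finally we find these gadgets in every remaining rulebook.

\subsection{The easy rulebooks}

We use the following standard facts about matroids~\cite[Chapters 39--41]{Schrijver}.
\begin{itemize}
\item[(M1)] A nonempty family closed under taking subsets is the family of independent sets of a matroid if and only if the following holds for all sets $I$ and distinct $a,b,c\notin I$: if $I+a$ and $I+b+c$ are members, then so is $I+a+b$ or $I+a+c$.
\item[(M2)] All bases have the same size, and their complements are the bases of a matroid. A basis whose weight no single exchange improves has optimal weight. If all bases meet a set $A$ in equally many elements, then the matroid is the direct sum of its restrictions to $A$ and to the complement of $A$.
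\item[(M3)] A largest common independent set of two matroids can be found in polynomial time, given independence tests.
\end{itemize}
Give seat $i$ a set $E_i$ of $m_i$ \emph{tokens}. For a set $X$ of tokens let $\#X=(|X\cap E_i|)_i$.

\begin{proposition}[cf.~\cite{Helgason}]\label{prop:tokens}
A format $S$ has the exchange property if and only if the sets $X$ with $\#X\in B_S$ are the bases of a matroid.
\end{proposition}

\begin{proof}
Suppose they are. Represent $p,q\in B_S$ by sets that are nested within each $E_i$, and apply basis exchange. Conversely, assume the exchange property, and let $\#X,\#Y\in B_S$ and $a\in(X\setminus Y)\cap E_i$. If $Y\setminus X$ meets $E_i$, exchange $a$ within $E_i$. Otherwise $(\#X)_i>(\#Y)_i$. The exchange property provides a seat $j$, and we replace $a$ by a token of $(Y\setminus X)\cap E_j$.
\end{proof}

\begin{lemma}\label{lem:easy}
In cases (a), (b) and (c) of Theorem~\ref{thm:main}, we can decide in polynomial time whether all budgets can be respected.
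\end{lemma}

\begin{proof}
(a) For each seat of each match we look for a value $z_i$ that bounds its points from above. Encode it by Boolean variables for the statements $z_i\ge v_i(h)$, with the implications between consecutive levels. As the format is pairwise, the condition $z\in U_S$ is the conjunction of the clauses $(z_i>\alpha)\vee(z_j>\beta)$, taken over the values $\alpha,\beta$ for which no outcome has $x_i\le\alpha$ and $x_j\le\beta$. A team with two seats $\sigma,\tau$ and budget $w$ contributes the clauses $(z_\sigma<\alpha)\vee(z_\tau<\beta)$ for all values with $\alpha+\beta>w$. Teams with fewer seats give unit clauses or are checked directly. This is an instance of 2-SAT.

In the other two cases we build two matroids on the tokens of the instance. The first, $\mathcal M_1$, is a direct sum of matroids from Proposition~\ref{prop:tokens}, so its bases describe the choices of minimal outcomes. The independent sets of the second, $\mathcal M_2$, describe the levels that the budgets permit. By (M3) we can test whether some basis of $\mathcal M_1$ is independent in $\mathcal M_2$.

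(c) Since all gaps are equal, a budget amounts to an upper bound on the total number of tokens in the seats of a team. We reject if some bound is negative. Otherwise the bounds define a partition matroid $\mathcal M_2$.

(b) Replace each match by its factors. A factor with one seat has a single outcome, which we charge to the budget of its team. The wide factors make up $\mathcal M_1$. Now consider the multigraph whose vertices are the teams and whose edges are the duels. Its components are cycles and paths, possibly single vertices. The teams of a component occupy at most two wide seats, and only the ends of a path can occupy any.

For each choice of levels on these wide seats, dynamic programming along the path or cycle tells us whether the budgets of the component can be respected. We reject if no choice works. With one wide seat, the permitted levels form an initial segment, which gives a uniform matroid. With two wide seats they form a link, and we check (M1). If $a$ belongs to the same seat as $b$ or $c$, the condition is trivial. Otherwise $b$ and $c$ belong to one seat and $a$ to the other, and the condition is the smoothness of the link or of its transpose. Let $\mathcal M_2$ be the direct sum over all components.
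\end{proof}

\subsection{Gadgets and the reduction}

A \emph{gadget} is a finite set of matches in which some seats, the \emph{ports}, are empty. The other seats are occupied by teams with budgets. Each team has at most $d$ matches, and the incidence graph of teams and matches is a tree. The \emph{relation} $R$ of the gadget consists of the integer vectors $z$ such that all budgets can be respected while each port $i$ receives at most $z_i$ points. It is closed upwards.

To \emph{pin} a port at $w$ is to fill it with a new team of budget $w$. To \emph{join} up to $d$ ports of different gadgets is to fill them with one new team. A single match has the relation $U_S$. By pinning seats at large numbers, we can also use each of its factors on its own.

Consider a gadget with two ports, and list the minimal points of its relation as $(x_1,y_1),\dots,(x_m,y_m)$ with $x_1<\dots<x_m$ and $y_1>\dots>y_m$. We call the numbers $x_{a+1}-x_a$ and $y_a-y_{a+1}$ \emph{steps}. Thus, if allowing one more point on one port lowers the least possible score of the other by a finite positive amount, then this amount is a step.

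For $\delta\ge1$, a \emph{$\delta$-switch} is a gadget with two ports, its \emph{ends}, whose minimal points are $(c,c+\delta)$ and $(c+\delta,c)$ for some $c$. To \emph{attach} it to a port \emph{at height $h$} is to join that port and one end with budget $h+c+\delta$. The port may then receive $h+\delta$ points if the far end is allowed $c+\delta$. It may receive only $h$ points if the far end is allowed between $c$ and $c+\delta-1$.

\begin{lemma}\label{lem:switch}
For every step $\delta$ there is a $\delta$-switch.
\end{lemma}

\begin{proof}
Take two copies of a gadget with minimal points as above, where $m\ge2$. First join their first ports with budget $2x_m-1$. Either copy can use $(x_m,y_m)$ while the other uses $(x_{m-1},y_{m-1})$, but they cannot both use $(x_m,y_m)$. This is a $(y_{m-1}-y_m)$-switch.

We continue downwards, each time with two fresh copies. Given a $(y_a-y_{a+1})$-switch, attach its ends to the two second ports at height $y_{a+1}$. One of these ports may then receive $y_a$ points and the other $y_{a+1}$. So the first ports need $x_a$ and $x_{a+1}$ points, in either order, and we have an $(x_{a+1}-x_a)$-switch.

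Given an $(x_{a+1}-x_a)$-switch with $a\ge2$, attach its ends to the two first ports at height $x_a-1$. One may then receive $x_{a+1}-1$ points and the other $x_a-1$. So the second ports need $y_a$ and $y_{a-1}$ points, in either order, and we have a $(y_{a-1}-y_a)$-switch. Alternating the two constructions yields all steps.
\end{proof}

A gadget with three ports and relation $R$ is a \emph{fork} with \emph{base point} $z$ if
\[
z+e_1\in R,\qquad z+e_2+e_3\in R,\qquad z+e_2\notin R,\qquad z+e_3\notin R.
\]
It is a \emph{clause gadget} with base point $z$ if $z\notin R$ and $z+e_i\in R$ for $i=1,2,3$. In both cases $z_i$ is the \emph{base value} of port $i$.

Steps exist whenever a fork exists. Indeed, pinning port $3$ at $z_3+1$ leaves a relation that contains $(z_1+1,z_2)$ and $(z_1,z_2+1)$ but not $(z_1,z_2)$.

\begin{lemma}\label{lem:reduction}
Suppose that there are a fork and a clause gadget, the latter consisting of a single match if $d=2$. Then $\League(\Gamma,d)$ is \NP-hard, even with the restrictions in Theorem~\ref{thm:main}.
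\end{lemma}

\begin{proof}
Let $\varepsilon$ be the smallest step of any gadget. We first show that the fork, with relation $R$ and base point $z$, satisfies
\begin{equation}\label{eq:stretch}
z+\varepsilon e_2\notin R\qquad\text{and}\qquad z+\varepsilon e_3\notin R.
\end{equation}
Pin port $1$ at $z_1$. If port $3$ is allowed $z_3+1$ points, the least possible score of port $2$ is $z_2+1$. If port $3$ is allowed $z_3$ points, it is larger, and hence it is infinite or at least $z_2+1+\varepsilon$. This proves the first claim, and the second is symmetric.

\emph{Construction.} Satisfiability is \NP-hard with at most three literals per clause and at most three occurrences per variable~\cite{Tovey}. After eliminating pure variables and flipping signs, each variable occurs once negatively and once or twice positively. Take a fork for each variable. Its port $1$ stands for the negative occurrence, and ports $2$ and $3$ for the positive ones. Take a clause gadget for each clause, with one port per literal. Pin unused fork ports at their base value plus $\varepsilon$, and unused clause ports at their base value. For each occurrence take an $\varepsilon$-switch, which we call a \emph{wire}, and attach its ends to the two corresponding ports at their base values.

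\emph{Correctness.} Given a satisfying assignment, let each wire grant its $\varepsilon$ additional points to the clause port if its literal is true, and to the fork port otherwise. Each clause gadget gets additional points on some port. Each fork gets them on port $1$ or on both ports $2$ and $3$. So all budgets can be respected.

Conversely, suppose that all budgets are respected. Call a port \emph{raised} if it receives more than its base value. No port exceeds its base value by more than $\varepsilon$, and of the two ports attached to a wire at most one is raised. By~\eqref{eq:stretch}, each fork has port $1$ raised or both other ports raised. Make a variable true if and only if its port $1$ is raised. Each clause gadget has a raised port. This port is attached to a wire, and the fork port at the other end is not raised. If that is port $1$, the variable is false, and if it is port $2$ or $3$, the variable is true. In both cases the literal is true.

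\emph{Match days.} Since gadgets are trees, each can be scheduled greedily on $d$ days so that no team plays twice on one day. Fix such schedules for the forks and clause gadgets. If $d\ge3$, we can permute the days within each wire so that each of its two end matches avoids the day of the match it is attached to.

For $d=2$ we need wires of both parities. Take an $\varepsilon$-switch with minimal points $(c,c+\varepsilon)$ and $(c+\varepsilon,c)$, and let $\pi$ be the number of teams on the path between its end matches. Joining two copies with budget $2c+\varepsilon$ gives an $\varepsilon$-switch with $2\pi+1$ teams on this path. Alternatively, pin port $3$ of the clause gadget at its base value, and attach a copy to each other port at its base value. This gives an $\varepsilon$-switch with $2\pi+2$ teams on the path. For each occurrence, one of these two wires fits the days already fixed.

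It remains to add $t_1$ and to remove idle days. Call a team \emph{free} if its score is so low that it can never pass $t_1$. Fix a format $S\in\Gamma$, say with $r$ seats. For each team, including $t_1$, and each day on which it is idle, add a match of format $S$ with this team in seat $1$ and new free teams in the other seats. For a team other than $t_1$, each such match increases the budget by $v_1(0)$, so feasibility is unchanged. Now only free teams have idle days.

Take $r^d$ copies of the instance, indexed by $\{1,\dots,r\}^d$, and make all copies of $t_1$ but one free. If a free team is idle on day $a$, partition its copies into groups of $r$ whose indices differ only in position $a$, and let each group play a match of format $S$ on that day. No two matches of the resulting league share two teams. Since $t_1$ meets only free teams, it can obtain its largest possible final score $s^*$. We give each team with budget $w$ the current score $s^*-w$.
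\end{proof}

\subsection{Formats without a fork}

In this subsection we assume that no gadget is a fork, and we derive the exchange property. Fix $S\in\Gamma$ and write $U=U_S$. For $z\in\Z^r$, let $f_i(z)$ be the least number that can replace $z_i$ so that the resulting vector is in $U$, or $\infty$ if there is none. The function $f_i$ is nonincreasing and does not depend on $z_i$. Its finite values are exactly the values of seat $i$.

\begin{lemma}\label{lem:squares}
For all $z$ and all distinct seats $i,j,k$:
\begin{itemize}
\item[(Q1)] If $f_i(z+e_j)$ and $f_i(z+e_k)$ are both smaller than $f_i(z)$, then they are equal.
\item[(Q2)] If $f_i(z+e_j)=f_i(z)<\infty$, then $f_i(z+e_j+e_k)=f_i(z+e_k)$.
\end{itemize}
\end{lemma}

\begin{proof}
Take one match and pin each seat $a\notin\{i,j,k\}$ at $z_a$.

If (Q1) fails, we may assume $f_i(z+e_k)<f_i(z+e_j)<f_i(z)$. Then the ports $k,i,j$, in this order, form a fork with base point $(z_k,\,f_i(z+e_j)-1,\,z_j)$.

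If (Q2) fails, put $\alpha=f_i(z)=f_i(z+e_j)$ and $\beta=f_i(z+e_j+e_k)$. Then $\beta<f_i(z+e_k)\le\alpha$. The difference $\delta=\alpha-\beta$ is a step, as we see by pinning seat $j$ at $z_j+1$. By Lemma~\ref{lem:switch} there is a $\delta$-switch, and we attach it to seat $i$ at height $\beta$. Consider the far end of the switch and the seats $j,k$, with base point $(c+\delta-1,z_j,z_k)$. One more point on the far end allows $\alpha$ points on seat $i$, which suffices. Without it, seat $i$ is allowed $\beta$ points. This suffices if both $j$ and $k$ get one more point, but not if only one of them does. So we have a fork.
\end{proof}

The next lemma turns these local conditions into a global one. A unit change of another seat never makes $f_i$ skip a value, even if that value is attained in a distant part of the format.

\begin{lemma}\label{lem:noskip}
There are no seats $i\ne j$ and vectors $y,z$ with
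\[
f_i(z+e_j)<f_i(y)<f_i(z)<\infty .
\]
\end{lemma}

\begin{proof}
Suppose there are. Fix $i$, $y$, $\alpha=f_i(z)$ and $\beta=f_i(z+e_j)$, where we may assume $y_i=\alpha$. Call a vector $z$ a \emph{witness} if $z_i=f_i(z)=\alpha$ and $f_i(z+e_j)=\beta$ for some $j\ne i$. Choose a witness $z$, with its seat $j$, that minimizes $\|z-y\|_1$. Both $z$ and $y$ lie in $U$. The set $K=\{k:y_k>z_k\}$ is nonempty because $f_i(y)<f_i(z)$.

We claim that
\begin{equation}\label{eq:up}
f_i(z+e_k)=\beta\qquad\text{for all }k\in K.
\end{equation}
This is clear for $k=j$, so let $k\neq j$. If $f_i(z+e_k)=\alpha$, then (Q2) gives $f_i(z+e_k+e_j)=\beta$, and $z+e_k$ is a closer witness. Hence $f_i(z+e_k)<\alpha$, and (Q1) proves the claim.

Since $f_i(y)>\beta$, it follows from~\eqref{eq:up} that $y\not\ge z$. Choose $l$ with $z_l>y_l$. If $f_i(z-e_l)=\alpha$, then (Q2) and~\eqref{eq:up} give $f_i(z-e_l+e_k)=\beta$ for $k\in K$, and $z-e_l$ is a closer witness. Therefore
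\begin{equation}\label{eq:down}
f_i(z-e_l)>\alpha .
\end{equation}

Now we look at $f_l$. By~\eqref{eq:down} we have $z-e_l\notin U$, so $f_l(z)=z_l$. At the componentwise maximum $z\vee y$ we have $f_l(z\vee y)\le y_l<z_l$. Take a minimal $x$ with $z\le x\le z\vee y$ and $f_l(x)<z_l$. Suppose that $x-z$ has two positive coordinates $k$ and $k'$. Then $f_l$ equals $z_l$ at $x-e_k$, at $x-e_{k'}$ and at $x-e_k-e_{k'}$, and (Q2) gives $f_l(x)=z_l$, a contradiction. Hence $x=z+\mu e_k$ for some $k\in K$ and $\mu\ge1$.

Next we look at $f_k$. For $u=z-e_i-e_l$ we have
\[
f_k(u+e_i)=z_k+\mu,\qquad f_k(u+e_l)=z_k+1,\qquad f_k(u+e_i+e_l)\le z_k .
\]
The first equation is the minimality of $x$. The second holds because $z-e_i\notin U$, while $z-e_i+e_k\in U$ by~\eqref{eq:up}. The inequality says that $z\in U$. By (Q2) we cannot have $f_k(u)=z_k+\mu$. So $f_k(u)>z_k+\mu$, and (Q1) yields $\mu=1$.

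Thus $z'=z-e_l+e_k$ lies in $U$, which means $f_i(z')\le\alpha$. By~\eqref{eq:down}, both $f_i(z')$ and $f_i(z)$ are smaller than $f_i(z-e_l)$. Hence $f_i(z')=\alpha$ by (Q1). Moreover $f_i(z'+e_l)=\beta$ by~\eqref{eq:up}. So $z'$ is a witness closer to $y$ than $z$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:exchange}
If no gadget is a fork, then every $S\in\Gamma$ has the exchange property.
\end{lemma}

\begin{proof}
Let $m=(m_1,\dots,m_r)$, and call a set $I$ of tokens independent if $v(m-\#I)\in U$. This family is nonempty and closed under taking subsets. The complements of its maximal members are the sets $X$ with $\#X\in B_S$. By (M2) and Proposition~\ref{prop:tokens}, it suffices to verify (M1).

Suppose that (M1) fails for tokens $a,b,c$ of the seats $i,j,k$. Then $i\notin\{j,k\}$, because independence depends only on the numbers of tokens. For $p=m-\#(I+a+b+c)$ we have
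\[
v(p+e_i),\ v(p+e_j+e_k)\in U,\qquad v(p+e_j),\ v(p+e_k)\notin U.
\]
Membership in $U$ does not change when an entry is rounded down to the nearest value of its seat. If $j\ne k$, pin the other seats according to $v(p)$. The ports $i,j,k$ then form a fork with base point
\[
\bigl(v_i(p_i+1)-1,\ v_j(p_j+1)-1,\ v_k(p_k+1)-1\bigr).
\]
If $j=k$, put $z=v(p+e_i)-e_i$. Then $f_j(z)=v_j(p_j+2)$ and $f_j(z+e_i)\le v_j(p_j)$. Since $f_j$ also takes the value $v_j(p_j+1)$, this contradicts Lemma~\ref{lem:noskip}.
\end{proof}

\subsection{Two remaining matches}

We show that the failure of (a) gives a clause gadget and the failure of (b) gives a fork.

\begin{lemma}\label{lem:clause}
If some format is not pairwise, there is a clause gadget consisting of one match.
\end{lemma}

\begin{proof}
Take $z\notin U_S$ such that on every set of at most two seats some outcome is at most $z$. Let $H$ bound all entries of $z$ and of all outcomes. Increase $z$ to a maximal vector outside $U_S$ with entries at most $H$. At least three entries remain below $H$, since otherwise some outcome would be at most $z$. Increasing any of these entries by one leads into $U_S$. Keep three of these seats as ports and pin the rest according to $z$.
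\end{proof}

For the fork, we need to know that a wide factor can always distribute two consecutive levels of one seat among two different seats.

\begin{lemma}\label{lem:split}
Let $F$ be a wide factor with the exchange property, let $i$ be one of its seats, and let $0\le h\le m_i-2$. Then there are $p\in B_F$ with $p_i=h+2$ and distinct seats $j,k\ne i$ such that $p-2e_i+e_j+e_k\in B_F$.
\end{lemma}

\begin{proof}
Start from any $p\in B_F$ with $p_i=h+2$. Exchange twice at seat $i$ towards a vector with $i$-th entry $0$. This gives $o=p-e_i+e_j\in B_F$ and $o-e_i+e_k\in B_F$, and we are done if $j\ne k$. Otherwise $B_F$ contains $o$ and $o\pm(e_i-e_j)$.

The function $x\mapsto x_i+x_j$ is not constant on $B_F$. If it were, (M2) would split $F$ into a product over $\{i,j\}$ and the nonempty set of other seats. Again by (M2), some single exchange at $o$ changes this function. So for some $k\notin\{i,j\}$, one of the four vectors $o\pm(e_i-e_k)$ and $o\pm(e_j-e_k)$ is in $B_F$.

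If $o-e_j+e_k\in B_F$, exchanging it at seat $i$ towards $o-e_i+e_j$ gives $o-e_i+e_k\in B_F$. If $o+e_j-e_k\in B_F$, exchanging $o+e_i-e_j$ towards it at seat $k$ gives $o+e_i-e_k\in B_F$. So in all cases one of $o\pm(e_i-e_k)$ is in $B_F$. If it is $o-e_i+e_k$, then $p$ is as required. If it is $o+e_i-e_k$, we take this vector as the new $p$; then $p-2e_i+e_j+e_k=o-e_i+e_j\in B_F$.
\end{proof}

\begin{lemma}\label{lem:fork2}
If (b) fails, there is a fork in which each team has at most two matches.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:exchange} for $d=2$, we may assume that all formats have the exchange property. Then some link $L$ contains $(h+2,q)$ and $(h,q+1)$ but not $(h+1,q+1)$. Say that it connects seat $i$ of a wide factor $F$ with seat $i'$ of a wide factor $F'$. Choose $p,j,k$ by Lemma~\ref{lem:split}. By the exchange property there are also $p'\in B_{F'}$ with $p'_{i'}=q+1$ and a seat $j'$ with $p'-e_{i'}+e_{j'}\in B_{F'}$.

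Take separate matches for $F$ and $F'$, and connect $i$ to $i'$ by the chain of teams and duels that defines $L$. The ports are $j',j,k$, in this order. Pin the other seats of $F$ and $F'$ at the values given by $p$ and $p'$. The base value of port $j$ is $v_j(p_j+1)-1$, and likewise for $k$ and $j'$. Thus one more point on a port allows exactly one more level.

With one more point on $j'$, the seats $(i,i')$ can take the levels $(h+2,q)\in L$. With one more point on both $j$ and $k$, they can take the levels $(h,q+1)\in L$. With one more point on only $j$ or only $k$, they need levels at least $(h+1,q+1)\notin L$, because the sum of the levels is constant on $B_F$ and on $B_{F'}$. So the gadget is a fork.
\end{proof}

Lemmas~\ref{lem:easy}, \ref{lem:reduction}, \ref{lem:clause} and~\ref{lem:fork2} prove Theorem~\ref{thm:main} for $d=2$.

\subsection{Three or more remaining matches}

\begin{lemma}\label{lem:three}
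If $d\ge3$ and (c) fails, there are a fork and a clause gadget.
\end{lemma}

\begin{proof}
Both come from the following construction. For $a=1,2,3$ take a $\delta_a$-switch with lower score $c_a$. Join one end of each with budget $c_1+c_2+c_3+w$, and give the far ends the base point $z=(c_a+\delta_a-1)_a$. For $A\subseteq\{1,2,3\}$, the vector $z+\sum_{a\in A}e_a$ belongs to the relation if and only if $\sum_{a\notin A}\delta_a\le w$.

If some format lacks the exchange property, Lemma~\ref{lem:exchange} gives a fork. Otherwise there are two gaps $\delta>\delta'$. Every gap $v_i(h+1)-v_i(h)$ is then a step. To see this, choose $p\in B_S$ with $p_i=h+1$ and $j$ with $p-e_i+e_j\in B_S$, and pin all seats except $i,j$ according to $v(p)$. The two outcomes give consecutive minimal points. By Lemma~\ref{lem:switch} we may therefore use $(\delta_1,\delta_2,\delta_3)=(\delta,\delta',\delta')$ and $w=\max\{\delta,2\delta'\}$. Since $w<\delta+\delta'$, the result is a fork.

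As a fork exists, there is a step $\varepsilon$. Taking $\delta_1=\delta_2=\delta_3=\varepsilon$ and $w=2\varepsilon$ gives a clause gadget.
\end{proof}

Together with Lemmas~\ref{lem:easy} and~\ref{lem:reduction}, this finishes the proof of Theorem~\ref{thm:main}.

\subsection{Symmetric formats}

A format is \emph{symmetric} if it is closed under permuting the seats. All its seats then have the same values $v(0)<\dots<v(m)$, and we write $g_h=v(h)-v(h-1)$.

\begin{theorem}\label{thm:sym}
Let $S$ be a symmetric format with at least three seats. The problem $\League(\{S\},2)$ is polynomial time solvable if
\begin{itemize}
\item[(i)] every minimal outcome is a permutation of some $(\alpha,\beta,\dots,\beta)$ with $\alpha\le\beta$, or
\item[(ii)] $S$ has the exchange property and $g_1\le g_2=g_3=\dots=g_m$, where the condition on the gaps is void for $m\le1$.
\end{itemize}
Otherwise it is \NP-complete.
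\end{theorem}

\begin{proof}
We show that (i) is equivalent to (a). Let $S$ be pairwise and let $x$ be a minimal outcome, sorted increasingly. By symmetry, on any two seats some outcome is at most $(x_1,x_2,\dots,x_2)$. So this vector is in $U_S$, and it equals $x$ by minimality. Conversely, assume (i). Let $z$ be sorted increasingly, and suppose that a permutation of a minimal outcome $(\alpha,\beta,\dots,\beta)$ is at most $z$ on the first two seats. Then $\alpha\le z_1$ and $\beta\le z_2$, so $z\in U_S$.

Next we show that (ii) is equivalent to (b). Both hold if $|S^{\min}|=1$, so assume $|S^{\min}|>1$. The sets of seats that split off from $S^{\min}$ as a Cartesian factor are closed under intersections and permutations. If a nonempty proper subset split off, every single seat would, and there would be only one minimal outcome. Hence $S^{\min}$ is a single wide factor, and the links are the sets $\{(h,q):v(h)+v(q)\le w\}$.

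If $g_{q+1}\le g_{h+2}$, then $v(h+1)+v(q+1)\le v(h+2)+v(q)$, so no link violates smoothness at $(h,q)$. If $g_{q+1}>g_{h+2}$, the link with $w=v(h+1)+v(q+1)-1$ does. Thus all links are smooth if and only if each of $g_2,\dots,g_m$ is a largest gap.
\end{proof}

Suppose that $S$ consists of the permutations of one vector with at least three different entries. Then (i) fails. The exchange property fails as well, since it would replace the levels $2$ and $0$ of two seats by $1$ and $1$. So two match days are hard. The vectors $(3,2,1,0)$ and $(2,1,0)$ give the hardness theorems of~\cite{NW}.

The two games from the introduction consist of the permutations of $(3,0,0)$ together with those of $(1,1,0)$ or of $(2,2,0)$. In both, $B_S$ is the set of all nonnegative integer vectors with sum $2$, so both have the exchange property. Neither satisfies (i). The first has the gaps $1,2$, and it is easy for $d=2$ and hard for $d=3$. The second has the gaps $2,1$, and it is hard for $d=2$.

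\section{Debating Tournaments}

We now turn to the tournament model of~\cite{NW}. There are $n$ teams with integer scores $s_1,\dots,s_n$, where $4$ divides $n$, and $k\ge1$ rounds remain. Before each round the teams are sorted by score. Ties are broken in favor of $t_1$ and otherwise by a fixed order. Each consecutive block of four teams plays a match for $3$, $2$, $1$ and $0$ points. We want the best final rank that $t_1$ can attain. We count arithmetic operations, including comparisons and array accesses, at unit cost.

Fix outcomes for all rounds. For $x\in\Z$, let $N_\ell(x)$ be the number of teams with more than $s_1+x$ points after $\ell$ rounds. Let $\gamma_\ell\in\{0,\dots,3\ell\}$ be the number of points that $t_1$ has gained by then. Its rank is $N_\ell(\gamma_\ell)+1$. The \emph{state} after $\ell$ rounds consists of $\gamma_\ell$ and the restriction of $N_\ell$ to
\[
W_\ell=\{-3(k-\ell),\dots,3k\}.
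\]
Recording only how many teams have each score near that of $t_1$ is an idea of~\cite{NW}. We show that the number of successors of a state and the number of reachable states are both $2^{O(k)}$.

\begin{lemma}\label{lem:successors}
The states that can follow a given state depend only on that state and the round, and they can be listed with $2^{O(k)}$ operations.
\end{lemma}

\begin{proof}
Let $c_j(N)$ be the number of teams among the first $N$ of the current ranking that receive $j$ points in round $\ell+1$. The teams counted by $N_\ell(x)$ form an initial part of the ranking, so
\begin{equation}\label{eq:round}
N_{\ell+1}(x)=\sum_{j=0}^3c_j\bigl(N_\ell(x-j)\bigr).
\end{equation}
Each complete block of four contributes exactly one to $c_j(N)$. Hence $c_j(N)$ depends only on $N$ and on the outcome of the match containing rank $N+1$, if there is one. For $x\in W_{\ell+1}$, all arguments $x-j$ lie in $W_\ell$. So it suffices to try all outcomes of the at most $6k+1$ matches that contain a rank $N_\ell(x)+1$ with $x\in W_\ell$. The match of $t_1$ is among them, so these outcomes also determine $\gamma_{\ell+1}$.
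\end{proof}

\begin{lemma}\label{lem:states}
For given initial scores and each $\ell\le k$, at most $2^{O(k)}$ states are reachable after $\ell$ rounds.
\end{lemma}

\begin{proof}
Define the shift $E$ on sequences by $(Ef)(x)=f(x-1)$, and put
\[
P=\frac{1+E+E^2+E^3}{4}=\frac{1+E}{2}\cdot\frac{1+E^2}{2},\qquad \nabla=1-E .
\]
For a polynomial in $E$, let $\|\cdot\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and it bounds the operator norm on bounded sequences.

We have $|c_j(N)-N/4|\le3/4$, so~\eqref{eq:round} gives $\|N_{\ell+1}-PN_\ell\|_\infty\le3$. Let $N_\ell$ and $N'_\ell$ arise from two choices of outcomes. Since $N_0=N'_0$, their difference has the form
\[
D=N_\ell-N'_\ell=\sum_{a=0}^{\ell-1}P^a\eta_a\qquad\text{with }\|\eta_a\|_\infty\le6 .
\]
In particular $\|D\|_\infty\le6k$. The binomial coefficients are unimodal, so
\[
\Bigl\|\nabla\Bigl(\frac{1+E}{2}\Bigr)^q\Bigr\|_1=2^{1-q}\binom{q}{\lfloor q/2\rfloor}\le\frac{2}{\sqrt{q+1}} .
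\]
The polynomial $\nabla^3P^a$ is a product of three such factors with $q=\lfloor a/3\rfloor$ and of factors of norm one. Therefore
\[
\|\nabla^3D\|_\infty\le6\sum_{a\ge0}\frac{8}{(\lfloor a/3\rfloor+1)^{3/2}}
=144\sum_{q\ge1}q^{-3/2}<400 .
\]
Fix one choice $N'_\ell$. On the interval $W_\ell$, the integer sequence $D$ is determined by its first three entries and its third differences. Taking $\gamma_\ell$ into account, there are at most $(3k+1)(12k+1)^3\,801^{6k}$ states.
\end{proof}

The algorithm computes the initial state by counting, with $O(n+k)$ operations. It then generates the reachable states round by round using Lemma~\ref{lem:successors}, and removes duplicates by sorting. By Lemma~\ref{lem:states} this takes $2^{O(k)}$ operations. It returns the smallest value of $N_k(\gamma_k)+1$ among the final states. We have proved the following.

\begin{theorem}\label{thm:swiss}
In a debating tournament with $n$ teams, integer scores, $k$ remaining rounds and ties broken in favor of $t_1$, the best final rank that $t_1$ can attain can be computed with $O(n)+2^{O(k)}$ arithmetic operations.
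\end{theorem}

In particular, deciding whether $t_1$ can finish among the first $b$ teams is fixed parameter tractable in $k$ alone, and it takes polynomial time for $k=O(\log n)$.

\end{document}
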